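# Exact Local Minimax Points up to a Linear Tilt: Optimal Complexity in Nonconvex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unconstrained nonconvex-strongly-concave problems, cubic regularization finds approximate second-order stationary points of the envelope function. Such points need not be local minimax points, and the guarantees diverge as strong concavity vanishes. We study nonconvex-concave problems in which both players have arbitrary polyhedral constraints. We give a deterministic algorithm, Tilt-LocalMinimax, that returns an *exact, strict* local minimax point of the objective plus a linear function of slope at most $\epsilon$. It makes $\mathcal O(\epsilon^{-3})$ second-order oracle calls. The bound involves neither the dimension, nor a strong concavity modulus, nor the conditioning of the constraints, and we prove a matching lower bound for all randomized algorithms. For almost every problem, the output is within distance $\mathcal O(\epsilon)$ of a local minimax point of the problem itself. In contrast, extending the known envelope-based guarantee to the concave case requires exponentially many calls.

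## 1 Introduction

Adversarial training, distributionally robust learning and the minimization of the worst of several losses all lead to the sequential game

$$\min_{x\in X}\max_{y\in Y} f(x,y),\qquad X\subseteq\mathbb R^m,\quad Y\subseteq\mathbb R^n,\tag{P}$$

with $f$ smooth and nonconvex in $x$. When $f$ is concave in $y$, gradient descent-ascent and its variants find approximate stationary points [18, 19, 22]. A stationary point can be unstable for the minimizing player, and Jin, Netrapalli and Jordan [16] introduced *local minimax points* as the appropriate local solutions.

Chen, Hu, Li, Wang and Zhou [5], and concurrently Luo, Li and Chen [21], gave globally convergent second-order methods aimed at these points. They assume that there are no constraints and that $f(x,\cdot)$ is strongly concave, with condition number $\kappa$. The envelope $\Phi(x):=\max_y f(x,y)$ then has a Lipschitz Hessian, and cubic regularization reaches

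$$\|\nabla\Phi(x)\|\le\epsilon,\qquad \nabla^2\Phi(x)\succeq-\mathcal O(\sqrt\epsilon)I.\tag{1.1}$$

The optimal cost of (1.1) is now known to be $\widetilde\Theta(\kappa^{3/4}\epsilon^{-3/2})$ [26].

Two gaps remain. First, (1.1) relaxes a *necessary* condition for local minimax points, whereas the sufficient condition needs positive curvature. If $\Phi(x)=-x^4$ near the origin, then the origin satisfies (1.1) with $\epsilon=0$ and is a local maximum. Second, many applications have constraints, or are only concave in $y$, and then $\Phi$ need not be differentiable. This leads to the following question.

- **Q:** *Without strong concavity, can an algorithm started anywhere efficiently reach a point that meets the sufficient conditions for local minimax optimality? What is the optimal complexity?*

Some tolerance is unavoidable, and we use the one implicit in first-order theory. A point has $\|\nabla f\|\le\epsilon$ exactly when it is a stationary point of $f$ plus a linear function of slope at most $\epsilon$. We ask for an exact *local minimax point* of such a tilted function. A tilt does not change the Hessian, so this allows no error in the curvature condition.

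### 1.1 Our Contributions

We answer Q for nonconvex-concave $f$ with Lipschitz gradient and Hessian, and for arbitrary polyhedra $X,Y$. Below, $\Delta$ is the initial gap, $D$ is the radius of a sub-level set, and $L$ is a smoothness constant.

**Global convergence and complexity.** Tilt-LocalMinimax returns a tilt of norm at most $\epsilon$ and a strict local minimax point of the tilted problem, after $\mathcal O(\Delta L^2D\epsilon^{-3})$ oracle calls (Theorem 1). We assume no strict saddle property, strict complementarity or constraint qualification. For almost every problem, the outputs approach local minimax points of the untilted problem (Corollary 1). Smooth convex constraints on $y$ are also covered, if their right-hand sides may be perturbed by $\epsilon$ (Corollary 2).

**Face-Walk solver.** Each iteration calls a solver that shrinks a face of $X$ and enlarges a face of $Y$ until it finds either descent or a certificate. It needs only polynomially many linear programs, convex quadratic programs and eigenvector computations.

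**Lower bounds.** Every randomized algorithm needs $\Omega(\Delta L^2D\epsilon^{-3})$ calls, even when $Y$ is a single point (Theorem 2). So for this task a concave adversary adds nothing to the oracle complexity of constrained minimization. On the other hand, the guarantee on $\Phi$ that (1.1) provides takes exponentially many calls without strong concavity (Theorem 3).

| Reference | $f(x,\cdot)$ | Constraints | Output | Second-order calls |
|---|---|---|---|---|
| [5, 21] | strongly concave | none | (1.1) | $\mathcal O(\kappa^{3/2}\epsilon^{-3/2})$ |
| [26] | strongly concave | none | (1.1) | $\widetilde\Theta(\kappa^{3/4}\epsilon^{-3/2})$ |
| Theorems 1, 2 | concave | polyhedral | exact local minimax point of an $\epsilon$-tilt | $\Theta(\epsilon^{-3})$ |

### 1.2 Other Related Works

**Local minimax points:** Optimality conditions under constraints appear in [6]. Follow-the-Ridge [24] converges locally, and our solver uses its ridge directions within faces. Global results under strong concavity or a Polyak-Łojasiewicz condition appear in [10], and [13, 27] study gradient-based methods whose limits are local minimax points. The sharp second-order bounds in [25, 28] concern stationarity. To our knowledge, no global complexity bound for local minimax points of nonconvex-concave problems was known.

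**Constrained and nonsmooth local minima:** Finding a point near a local minimizer of a quadratic over a polytope is NP-hard [1], and high-accuracy second-order stationarity over polytopes is PLS-hard [17]. Following negative curvature to the boundary of a face is classical [11], and [20] analyzes its complexity for minimization. For weakly convex functions, proximal methods avoid active strict saddles [8], and [7] finds approximate second-order stationary points of the Moreau envelope under additional regularity. Without concavity in $y$, even stationarity needs exponentially many first-order queries [3].

**Techniques:** Regularizing in $y$ is standard [19, 22]. Trading a quadratic perturbation for a linear one is the device behind Jensen's lemma on semiconvex functions [15]. Corollary 1 follows the genericity argument of Spingarn and Rockafellar [23]. Theorem 2 uses the randomly rotated chains of [4] and a negative-curvature chain in the style of [2]; the new step is to fold a long chain into a bounded region. The coupling in Theorem 3 is related to the conjugate construction of [26], with the coupling strength made into a variable.

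## 2 Problem Formulation and Preliminaries

Write $z=(x,y)$ and $Z=X\times Y$, and let $f^a(z):=f(z)+a^\top z$. An oracle call at $z\in Z$ returns $f(z)$, $\nabla f(z)$ and $\nabla^2f(z)$. The sets $X,Y$ and a point $z_0=(x_0,y_0)\in Z$ are given.

**Definition 1 (Local minimax point [16]).** A point $(x^*,y^*)\in Z$ is a local minimax point if $y^*$ locally maximizes $f(x^*,\cdot)$ on $Y$ and, for all small $\delta>0$, $x^*$ locally minimizes on $X$ the function
$$x\mapsto\max\{f(x,y):y\in Y,\ \|y-y^*\|\le\delta\}.$$
It is an *$\epsilon$-tilted local minimax point* if it is a local minimax point of $f^a$ for some $\|a\|\le\epsilon$.

**Assumption 1.** Problem (P) satisfies:

1. $X$ and $Y$ are polyhedra, $f$ is $C^2$ near $Z$, and $f(x,\cdot)$ is concave on $Y$ for every $x\in X$.
2. On $Z$, $\|\nabla^2f\|\le L_1$ and $\nabla^2 f$ is $L_2$-Lipschitz.
3. $\Phi(x):=\sup_{y\in Y}f(x,y)$ is finite and at least $\Phi(x_0)-\Delta$ on $X$. For every $x$ in $X_\Delta:=\{x\in X:\Phi(x)\le\Phi(x_0)+\Delta\}$, the function $f(x,\cdot)$ has a maximizer $y\in Y$ with $\|(x,y)-z_0\|\le D$.

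We put $L:=\max\{L_1,L_2D\}$. Item 3 holds for some $\Delta,D$ whenever $Z$ is bounded. It also holds in the setting of [5], where $Z=\mathbb R^{m+n}$, $f$ is strongly concave in $y$, and $\Phi$ has bounded sub-level sets.

For a nonempty face $F$ of a polyhedron $C$, let $T_F$ be the linear space parallel to $F$, and let
$$N_F:=\{\nu:F\subseteq\arg\max\nolimits_{w\in C}\nu^\top w\}$$
be its normal cone. We use the following standard facts, where ri denotes relative interior.

- $N_F$ is a polyhedral cone that spans $T_F^\perp$. It is the normal cone of $C$ at each point of $\operatorname{ri}F$.
- $\nu\in\operatorname{ri}N_F$ if and only if $\arg\max_{w\in C}\nu^\top w=F$.
- If $F'\subsetneq F$ are faces, then $N_F$ lies in the relative boundary of $N_{F'}$.

## 3 A Regularization Approach for Finding Local Minimax Points

### 3.1 On Local Minimax Points and Positive Curvature

The usual sufficient condition uses the Schur complement $\nabla_{11}f-\nabla_{12}f(\nabla_{22}f)^{-1}\nabla_{21}f$. The following form needs no inverse and allows constraints.

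**Definition 2 (Regular point).** Let $F,G$ be the faces of $X,Y$ with $x\in\operatorname{ri}F$ and $y\in\operatorname{ri}G$. The point $z=(x,y)$ is *regular* for $f$ if:

1. Stationarity: $-\nabla_1f(z)\in\operatorname{ri}N_F$ and $\nabla_2f(z)\in N_G$.
2. Positive curvature: there is a linear map $J:T_F\to T_G$ such that $d^\top\nabla^2f(z)d>0$ for all nonzero $d=(u,Ju)$.

**Proposition 1.** *Under items 1 and 2 of Assumption 1, let $(x,y)$ be regular and let $\Pi$ be the orthogonal projection onto $T_F$. Then $y$ maximizes $f(x,\cdot)$ on $Y$. Moreover, there is $c>0$ such that all small $s$ with $x+s\in X$ satisfy*
$$y+J\Pi s\in Y,\qquad f(x+s,\,y+J\Pi s)\ge f(x,y)+c\|s\|^2.$$
*Hence $(x,y)$ is a local minimax point, and $x$ is a strict local minimizer of $\Phi$ on $X$.*

In the unconstrained strongly concave case, item 2 says exactly that the Schur complement is positive definite.

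### 3.2 The Tilt-LocalMinimax Algorithm

Set
$$\lambda:=\frac{\epsilon}{2D},\qquad r:=\frac{\epsilon}{600L},\qquad f_\lambda(z):=f(z)-\frac\lambda2\|z-z_0\|^2.\tag{3.1}$$
The quadratic is subtracted for *both* players. It makes the problem strongly concave in $y$, and it makes it less convex in $x$. As a result, curvature at least $-\lambda/2$ for $f_\lambda$ is curvature at least $+\lambda/2$ for $f$. Meanwhile the two gradients differ by only about $\lambda D=\epsilon/2$.

Let $\Phi_\lambda(x):=\max_{y\in Y}f_\lambda(x,y)$, with maximizer $y_\lambda(x)$. At an iterate $z_t=(x_t,y_t)$, let $q$ be the second-order Taylor polynomial of $f_\lambda$, with Hessian $H=\nabla^2f(z_t)-\lambda I$. Concavity gives $H_{22}\preceq-\lambda I$ on $T_Y$, so we can define
$$\hat y(x):=\arg\max_{y\in Y}q(x,y),\qquad \hat z(x):=(x,\hat y(x)),\qquad Q(x):=q(\hat z(x)).$$

The solver of Section 5 uses only $q$, and returns one of two outcomes.

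**(D) Descent.** A point $x'\in X$ with $\|\hat z(x')-z_t\|\le5r$ and $Q(x')\le Q(x_t)-\lambda r^2/6$.

**(C) Certificate.** Faces $F,G$, a point $\tilde z\in\operatorname{ri}F\times\operatorname{ri}G$, vectors $\xi\in\operatorname{ri}N_F$ and $p\in N_G$, and a linear map $J:T_F\to T_G$, such that
$$\|\tilde z-z_t\|\le5r,\qquad\|(-\xi,p)-\nabla q(z_t)\|\le14Lr,\qquad d^\top Hd\ge-\tfrac\lambda2\|d\|^2\ \text{ for all } d=(u,Ju).$$

> **Algorithm 1: Tilt-LocalMinimax**
>
> 1. Set $x_1=x_0$. Obtain $y_1$ from $y_0$ by $\lceil(2L/\lambda)\ln(D/r)\rceil$ steps of projected gradient ascent on $f_\lambda(x_0,\cdot)$, with step size $1/(2L)$.
> 2. For $t=1,2,\dots$, call the oracle at $z_t$ and run Algorithm 2.
>    - On outcome (D), set $z_{t+1}=\hat z(x')$.
>    - On outcome (C), **output** $\tilde z$ and $a=(-\xi,p)-\nabla f(\tilde z)$, and stop.

## 4 Convergence and Iteration Complexity of Tilt-LocalMinimax

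The function $\Phi_\lambda$ need not be twice differentiable, and its condition number is of order $1/\epsilon$. Neither fact affects the rate, because step lengths are measured jointly in $(x,y)$. Only Taylor estimates for $f$ itself are needed.

**Proposition 2 (Potential function).** *Let Assumption 1 hold and let $0<\epsilon\le\min\{LD,\Delta/D\}$. Every iterate satisfies $x_t\in X_\Delta$ and $\|y_t-y_\lambda(x_t)\|\le r$. Every iteration with outcome (D) satisfies*
$$\Phi_\lambda(x_{t+1})\le\Phi_\lambda(x_t)-\lambda r^2/12.\tag{4.1}$$

**Theorem 1 (Convergence and complexity).** *Under the conditions of Proposition 2, Algorithm 1 stops after*
$$\mathcal O\big(\Delta L^2D\,\epsilon^{-3}\big)$$
*oracle calls, where the hidden constant is absolute. Its output has $\|a\|\le\epsilon$ and $\|\tilde z-z_0\|\le2D$. The point $\tilde z$ is regular for $f^a$, with*
$$d^\top\nabla^2f(\tilde z)\,d\ge\frac{\epsilon}{8D}\|d\|^2\quad\text{for all }d=(u,Ju).$$
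*In particular, $\tilde z$ is an exact local minimax point of $f^a$.*

**Remark 1:** In the setting of [5], the output has $\|\nabla f\|\le\epsilon$, $\nabla_{22}f\prec0$ and a positive definite Schur complement. For $f=\sum_iy_if_i(x)$ on the simplex, $\tilde x$ is a strict local minimizer of $\max_i\{f_i(x)+a_{m+i}\}+\sum_{j\le m}a_jx_j$.

The next corollary returns to the untilted problem. Its constants depend on the instance.

**Corollary 1 (Almost every problem).** *Let $g$ satisfy items 1 and 2 of Assumption 1. The following holds for Lebesgue-almost every $c\in\mathbb R^{m+n}$. If $f=g^c$ satisfies item 3, then there are $C,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, the output $\tilde z$ lies within $C\epsilon$ of a local minimax point of $f$ itself.*

Curved sets, such as products of Euclidean balls, are handled by giving their multipliers to the minimizing player.

**Corollary 2 (Convex constraints).** *Let $X,Y$ be polytopes and let $f$ satisfy items 1 and 2 of Assumption 1. Let $\varphi_1,\dots,\varphi_k$ be convex with Lipschitz Hessians, and suppose they are all negative at some $y^\circ\in Y$. For all small $\epsilon$, $\mathcal O(\epsilon^{-3})$ second-order calls to $f$ and $\varphi$ give $(a,\theta)$ with $\|(a,\theta)\|\le\epsilon$, and a local minimax point of $f^a$ on $X\times\{y\in Y:\varphi(y)\le\theta\}$.*

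## 5 How to Solve the Quadratic Subproblem?

Deciding whether a given point locally minimizes $Q$ includes testing copositivity. We avoid that test, because outcome (C) may use any nearby pair of faces. The solver moves along directions of negative curvature. When $x$ reaches the boundary of its face, that face shrinks. When $\nabla_2q$ reaches the boundary of its normal cone, the face of $Y$ grows. The auxiliary point $y$ may leave $Y$ during the walk, which is harmless because only $q$ is evaluated there.

> **Algorithm 2: Face-Walk solver**
>
> 1. Compute $\bar x=\arg\min_{x\in X}\{Q(x)+L\|x-x_t\|^2\}$ and $\bar z=(\bar x,\bar y)=\hat z(\bar x)$. If $\|\bar z-\hat z(x_t)\|\ge r$, return (D) with a point $x'\in[x_t,\bar x]$ such that $r\le\|\hat z(x')-\hat z(x_t)\|\le2r$.
> 2. Define $\psi(z)=q(z)+\frac\lambda4\|z-\bar z\|^2$ and $\rho(z)=\max\{\|z-\bar z\|,\|\hat z(x)-\bar z\|\}$. Set $z=(x,y)=\bar z$ and repeat:
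>    - (a) Let $F$ be the face of $X$ with $x\in\operatorname{ri}F$, and let $G=\arg\max_{y'\in Y}\nabla_2q(z)^\top y'$. Put $\mathcal R=\{(u,v)\in T_F\times T_G:H_{21}u+H_{22}v\perp T_G\}$.
>    - (b) If $d^\top Hd\ge-\frac\lambda2\|d\|^2$ on $\mathcal R$, go to step 3. Otherwise take a unit vector $d=(u,v)\in\mathcal R$ with $d^\top Hd<-\lambda/2$, signed so that $\nabla\psi(z)^\top d\le0$.
>    - (c) Let $\tau$ be the largest number in $[0,2r]$ with $x+\tau u\in F$ and $\nabla_2q(z+\tau d)\in N_G$.
>    - (d) If $\rho(z+\tau d)\ge r$, find $z'=(x',y')\in[z,z+\tau d]$ with $r\le\rho(z')\le2r$, and return (D) with $x'$. Otherwise set $z\leftarrow z+\tau d$.
> 3. Choose $\tilde y\in\operatorname{ri}G$ within $r$ of $\bar y$. Choose $\xi\in\operatorname{ri}N_F$ within $Lr$ of $\bar\xi:=-\nabla_1q(\bar z)-2L(\bar x-x_t)$. Return (C) with $\tilde z=(x,\tilde y)$, $p=\nabla_2q(z)$, and the map $J$ whose graph is $\mathcal R$.

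**Proposition 3.** *If $\lambda\le L/2$ and $\|\hat z(x_t)-z_t\|\le2r$, then Algorithm 2 is well defined. It returns a valid outcome (D) or (C) after at most $m+n+1$ rounds of step 2.*

Evaluating $\hat y$ is a convex quadratic program, and by duality so is computing $\bar x$. The faces and $\tau$ come from linear programs. Lemma 1 below shows that $\hat y$ is $(L/\lambda)$-Lipschitz, so each search along a segment takes $\mathcal O(\ln(L/\lambda))$ bisections. We assume these subproblems are solved exactly and do not analyze bit complexity.

## 6 Lower Bounds

**Theorem 2 (Optimality).** *There is an absolute constant $c>0$ such that the following holds whenever $\Delta\le cLD^2$ and $0<\epsilon\le\Delta/(8D)$. Consider a randomized algorithm that makes fewer than $c\Delta L^2D\epsilon^{-3}$ oracle calls. There is a problem satisfying Assumption 1 with parameters $L,\Delta,D$ on which, with probability at least $1/2$, its output is not an $\epsilon$-tilted local minimax point. In this problem, $Y$ is a point and $X$ is the product of a simplex and a Euclidean space.*

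One might instead try to keep the guarantee behind (1.1). Suppose that $\nabla^2\Phi$ is $L_\Phi$-Lipschitz, $\|\nabla\Phi(x)\|\le L_\Phi\varrho^2$ and $\nabla^2\Phi(x)\succeq-L_\Phi\varrho I$. Then no point within distance $\varrho$ of $x$ improves $\Phi$ by more than $2L_\Phi\varrho^3$. This conclusion makes sense for nonsmooth $\Phi$ too. Without strong concavity it is out of reach, even if the algorithm may choose $\varrho$.

**Theorem 3 (The envelope guarantee is exponentially hard).** *There is an absolute constant $c>0$ such that the following holds for every $k$. Consider a randomized algorithm that makes at most $e^{k/32}/2-1$ oracle calls. There is a problem satisfying Assumption 1, with $X=\mathbb R^{k+1}$, a polytope $Y\subset\mathbb R^{3k+1}$, $L_1=\mathcal O(k)$ and $L_2,\Delta,D=\mathcal O(1)$, on which its output $x$ satisfies, with probability at least $1/2$,*
$$\min_{\|x'-x\|\le\varrho}\Phi(x')\le\Phi(x)-c\varrho^2\qquad\text{for all }\varrho\in(0,1].$$

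## 7 Conclusion

In nonconvex-concave problems with polyhedral constraints, an exact local minimax point of an $\epsilon$-tilt costs $\Theta(\Delta L^2D\epsilon^{-3})$ second-order oracle calls. Second-order optimality of the envelope itself costs exponentially many.

Two questions remain open. For fully unconstrained problems, our construction with a single block gives the lower bound $\Omega(L^2D^2\epsilon^{-2})$, which matches Theorem 1 only when $\Delta\asymp\epsilon D$. The optimal complexity with a gradient oracle is also unknown.

## Appendix A Supporting Lemmas

**Lemma 1.** *Let $\phi_1,\phi_2$ be differentiable and $\lambda$-strongly concave on $Y$, with maximizers $y_1,y_2$. Put $e=\|\nabla\phi_1(y_1)-\nabla\phi_2(y_1)\|$. Then $\|y_1-y_2\|\le e/\lambda$ and $\phi_2(y_2)-\phi_2(y_1)\le e^2/(2\lambda)$.*

*Proof.* Let $s=y_2-y_1$. Optimality of $y_1$ gives $\nabla\phi_1(y_1)^\top s\le0$. Hence
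$$\tfrac\lambda2\|s\|^2\le\phi_2(y_2)-\phi_2(y_1)\le\nabla\phi_2(y_1)^\top s-\tfrac\lambda2\|s\|^2\le e\|s\|-\tfrac\lambda2\|s\|^2.$$
Both claims follow. ∎

**Lemma 2.** *If $x\in X_\Delta$, then $\Phi(x)-\lambda D^2/2\le\Phi_\lambda(x)\le\Phi(x)$ and $\|(x,y_\lambda(x))-z_0\|\le D$.*

*Proof.* Evaluating $f_\lambda(x,\cdot)$ at the maximizer in Assumption 1 gives the first inequality in
$$\Phi(x)-\tfrac\lambda2D^2\le\Phi_\lambda(x)\le\Phi(x)-\tfrac\lambda2\|(x,y_\lambda(x))-z_0\|^2.$$
The second holds because $f(x,y_\lambda(x))\le\Phi(x)$. ∎

Both lower bounds use the step function
$$S(s)=140\int_0^s u^3(1-u)^3\,du\quad(0\le s\le1),$$
extended by $0$ to the left and by $1$ to the right. It is $C^3$, nondecreasing, convex on $(-\infty,\frac12]$, and satisfies $S(1-s)=1-S(s)$. Convexity gives $S(s)\le sS'(s)$ on $[0,\frac12]$. By symmetry,
$$\min\{S,1-S\}\le S'\quad\text{on }\mathbb R.\tag{A.1}$$

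## Appendix B Proof of Proposition 1

Concavity and $\nabla_2f(z)\in N_G$ show that $y$ maximizes $f(x,\cdot)$. Let $x+s\in X$, and write $s=u+w$ with $u=\Pi s$. Since $y\in\operatorname{ri}G$, we have $y+Ju\in Y$ for small $s$.

Put $\xi=-\nabla_1f(z)\in\operatorname{ri}N_F$. Because $w\in T_F^\perp$, there is $c_1>0$, independent of $s$, such that $\xi+c_1w/\|w\|\in N_F$ whenever $w\ne0$. Taking the inner product with $s$ gives $\nabla_1f(z)^\top s\ge c_1\|w\|$. Also $\nabla_2f(z)^\top Ju=0$.

Taylor's theorem and the curvature condition now give constants $c_2,C>0$ with
$$f(x+s,y+Ju)-f(x,y)\ge c_1\|w\|+c_2\|u\|^2-C\|w\|\|s\|-o(\|s\|^2).$$
For small $s$ we have $c_1\|w\|-C\|w\|\|s\|\ge c_2\|w\|^2$, so the right side is at least $\frac{c_2}2\|s\|^2$. Finally, $Ju\to0$ as $s\to0$, so Definition 1 holds. ∎

## Appendix C Proof of Proposition 3

The main point is that $\psi$ never increases along the walk. The total decrease of $q$ is therefore quadratic in the total displacement, however often the faces change. Throughout, $\|H\|\le3L/2$.

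**The proximal step.** For each $y$, the function $q(\cdot,y)+L\|\cdot-x_t\|^2$ is $(L/2)$-strongly convex. Hence so is $P:=Q+L\|\cdot-x_t\|^2$, and $\bar x$ exists. The map $\hat y$ is Lipschitz by Lemma 1, and $\nabla Q(x)=\nabla_1q(\hat z(x))$ by Danskin's theorem [9].

Fix $x'\in[x_t,\bar x]$. Convexity of $P$ and optimality of $\bar x$ give $\nabla P(x')^\top(x_t-x')\ge0$. The convex function $q(\cdot,\hat y(x'))+L\|\cdot-x_t\|^2$ has gradient $\nabla P(x')$ at $x'$. Therefore
$$q(x_t,\hat y(x'))\ge Q(x')+L\|x'-x_t\|^2.$$
Strong concavity gives $Q(x_t)\ge q(x_t,\hat y(x'))+\frac\lambda2\|\hat y(x')-\hat y(x_t)\|^2$. Combining the two inequalities,
$$Q(x')\le Q(x_t)-\tfrac\lambda2\|\hat z(x')-\hat z(x_t)\|^2.\tag{C.1}$$

If step 1 returns, then $x'$ exists by continuity, $\|\hat z(x')-z_t\|\le4r$, and (C.1) proves (D). Otherwise
$$\|\bar x-x_t\|<r,\qquad\|\bar z-z_t\|\le3r,\qquad q(\bar z)\le Q(x_t).\tag{C.2}$$
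In that case let $\bar F$ be the face with $\bar x\in\operatorname{ri}\bar F$. Optimality of $\bar x$ says that $\bar\xi\in N_{\bar F}$.

**The walk.** We claim that at the start of each round,
$$F\subseteq\bar F,\qquad\bar y\in G,\qquad y\in\operatorname{aff}G,\qquad\psi(z)\le q(\bar z),\qquad\rho(z)<r.\tag{C.3}$$
This holds initially, because $\bar y$ maximizes $q(\bar x,\cdot)$ on $Y$.

Assume (C.3). Since $H_{22}$ is negative definite on $T_G$, the space $\mathcal R$ is the graph of a linear map $J:T_F\to T_G$. Suppose that step (b) selects $d$. Along the ray from $z$ in direction $d$, the quadratic $\psi$ has nonpositive initial slope and second derivative $d^\top Hd+\lambda/2<0$. Thus every $z'=(x',y')\in[z,z+\tau d]$ satisfies
$$x'\in F,\qquad y'\in\operatorname{aff}G,\qquad\nabla_2q(z')\in N_G,\qquad\psi(z')\le q(\bar z).\tag{C.4}$$

Suppose the walk continues. By (C.4), the new $F$ is contained in the old one and the new $G$ contains the old one, so (C.3) is preserved. Both endpoints of the segment are at distance less than $r$ from $\bar z$, so $\tau<2r$. Moreover, $u\in T_F$ and $H_{21}u+H_{22}v\in T_G^\perp=\operatorname{span}N_G$. By maximality of $\tau$, either $x+\tau u$ lies on the relative boundary of $F$, or $\nabla_2q(z+\tau d)$ lies on the relative boundary of $N_G$. Hence $\dim F$ falls or $\dim G$ rises. This can happen at most $m+n$ times.

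**Descent.** Suppose step (d) returns. The point $z'$ exists by continuity of $\rho$. By (C.4), $\nabla_2q(z')^\top(\hat y(x')-y')\le0$, and $\hat y(x')-y'\in T_Y$. Put $\alpha=\|z'-\bar z\|$ and $\beta=\|\hat y(x')-y'\|$. Then
$$Q(x')\le q(z')-\tfrac\lambda2\beta^2\le q(\bar z)-\tfrac\lambda4\alpha^2-\tfrac\lambda2\beta^2\le Q(x_t)-\tfrac\lambda6(\alpha+\beta)^2.$$
We have $\alpha+\beta\ge\rho(z')\ge r$ and $\|\hat z(x')-z_t\|\le2r+3r$. So (D) holds.

**Certificate.** Suppose step 3 is reached. Its choices are possible because $\bar y\in G$ and $\bar\xi\in N_{\bar F}\subseteq N_F$. By (C.2) and (C.3), $\|\tilde z-z_t\|\le(3+\sqrt2)r$, and
$$\|-\xi-\nabla_1q(z_t)\|\le Lr+2Lr+\tfrac32L\cdot3r,\qquad\|p-\nabla_2q(z_t)\|\le\tfrac32L\cdot4r.$$
These two bounds sum to less than $14Lr$. The curvature condition is the test in step (b), so (C) holds. ∎

## Appendix D Proofs of Proposition 2 and Theorem 1

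We transfer the decrease of $Q$ to $\Phi_\lambda$ by comparing $q$ and $f_\lambda$ near $z_t$ only. From (3.1) and the range of $\epsilon$,
$$\lambda\le\frac L2,\qquad L_2r\le\frac{\lambda}{300},\qquad r\le\frac D{600},\qquad\frac{\lambda D^2}2\le\frac\Delta4,\qquad Lr^2\le\frac{\Delta}{600^2}.$$
For $z\in Z$, Taylor's theorem gives
$$|f_\lambda(z)-q(z)|\le\tfrac{L_2}6\|z-z_t\|^3,\qquad\|\nabla f_\lambda(z)-\nabla q(z)\|\le\tfrac{L_2}2\|z-z_t\|^2.\tag{D.1}$$

*Proof of Proposition 2.* By Lemma 2, $\|y_0-y_\lambda(x_0)\|\le D$. Each ascent step contracts this distance by the factor $1-\lambda/(2L)$, so the two invariants hold for $t=1$. Assume that they hold at $t$, and that (4.1) holds for all earlier iterations.

Apply Lemma 1 and (D.1) at $(x_t,y_\lambda(x_t))$. This gives $\|\hat y(x_t)-y_\lambda(x_t)\|\le L_2r^2/(2\lambda)\le r$. Hence $\|\hat z(x_t)-z_t\|\le2r$, and Proposition 3 applies. Also
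$$\Phi_\lambda(x_t)\ge f_\lambda(\hat z(x_t))\ge Q(x_t)-\tfrac86L_2r^3.$$

On outcome (D), apply Lemma 1 and (D.1) at $z_{t+1}=\hat z(x_{t+1})$, where the gradient error is at most $25L_2r^2/2$. We get $\|y_{t+1}-y_\lambda(x_{t+1})\|\le r$ and
$$\Phi_\lambda(x_{t+1})\le Q(x_{t+1})+\frac{125}6L_2r^3+\frac{625L_2^2r^4}{8\lambda}.$$
The three error terms in the last two displays total at most $23L_2r^3\le\lambda r^2/12$. Together with (D), this proves (4.1).

It remains to show that $x_{t+1}\in X_\Delta$. The function $\Phi+\frac L2\|\cdot\|^2$ is finite, convex and lower semicontinuous on $X$, so $\Phi$ is continuous on $[x_t,x_{t+1}]$. If $x_{t+1}\notin X_\Delta$, some $x$ on this segment has $\Phi(x)=\Phi(x_0)+\Delta$. Lemma 2 then gives $\Phi_\lambda(x)\ge\Phi(x_0)+3\Delta/4$. But $\Phi_\lambda+L\|\cdot\|^2$ is convex, so
$$\Phi_\lambda(x)\le\max\{\Phi_\lambda(x_t),\Phi_\lambda(x_{t+1})\}+\tfrac L4(5r)^2<\Phi(x_0)+\tfrac34\Delta.$$
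This is a contradiction. ∎

*Proof of Theorem 1.* By Lemma 2, $\Phi_\lambda(x_1)\le\Phi(x_0)$, and $\Phi_\lambda(x_t)\ge\Phi(x_0)-5\Delta/4$ for all $t$. By (4.1), outcome (D) therefore occurs at most
$$15\Delta/(\lambda r^2)=\mathcal O(\Delta L^2D\epsilon^{-3})$$
times. Each iteration makes one oracle call, and computing $a$ takes one more. The initialization takes $\mathcal O((LD/\epsilon)^2)$ calls, which is within the bound because $\epsilon D\le\Delta$.

On outcome (C), $\nabla f^a(\tilde z)=(-\xi,p)$. This is the stationarity condition of Definition 2. For $d=(u,Ju)$,
$$d^\top\nabla^2f(\tilde z)d\ge d^\top Hd+(\lambda-5L_2r)\|d\|^2\ge\tfrac\lambda4\|d\|^2=\tfrac{\epsilon}{8D}\|d\|^2.$$
Lemma 2 and Proposition 2 give $\|z_t-z_0\|\le D+r$. Hence $\|\tilde z-z_0\|\le2D$, and
$$\|a\|\le\|(-\xi,p)-\nabla q(z_t)\|+\lambda\|z_t-z_0\|+L\|\tilde z-z_t\|\le\tfrac\epsilon2+20Lr\le\epsilon.$$
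Proposition 1, applied to $f^a$, completes the proof. ∎

## Appendix E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $\Sigma=\operatorname{diag}(-I_m,I_n)$. For each of the finitely many faces $E$ of $Z$, let $\Pi_E$ be the projection onto $T_E$. We exclude two sets of vectors $c$.

- (i) Those for which $-\Pi_Ec$ is a critical value of $\Pi_E\nabla g:\operatorname{ri}E\to T_E$. This map is $C^1$ between spaces of equal dimension, so these $c$ form a null set by Sard's theorem [14].
- (ii) Those of the form $\Sigma\nu-\nabla g(z)$, with $z\in E$ and $\nu$ on the relative boundary of $N_E$. These form a Lipschitz image of finitely many polyhedra of dimension less than $m+n$, which is again a null set.

Fix any other $c$, and suppose the claim fails. Then there are $\epsilon_j\to0$ with outputs $\tilde z_j$ that are not within $j\epsilon_j$ of any local minimax point. Pass to a subsequence on which $\tilde z_j\to z^*$ and all $\tilde z_j$ lie in the relative interior of one face $E=F\times G$.

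In the limit, $\nu^*:=\Sigma\nabla f(z^*)\in N_E$. Exclusion (ii), applied to the smallest face containing $z^*$, forces $z^*\in\operatorname{ri}E$ and $\nu^*\in\operatorname{ri}N_E$. By (i), the restriction of $\nabla^2f(z^*)$ to $T_E$ is nonsingular.

This restriction is a limit of forms with at least $\dim F$ positive eigenvalues. It is therefore positive definite on a subspace of dimension $\dim F$. By concavity, that subspace meets $\{0\}\times T_G$ only at $0$, so it is the graph of a linear map $T_F\to T_G$. Thus $z^*$ is regular, and hence a local minimax point.

Finally, $\|\Pi_E\nabla f(\tilde z_j)\|\le\epsilon_j$ and $\Pi_E\nabla f(z^*)=0$. The inverse function theorem gives $\|\tilde z_j-z^*\|=\mathcal O(\epsilon_j)$, a contradiction. ∎

*Proof of Corollary 2.* Choose $s>0$ with $\varphi_j(y^\circ)\le-s$ for all $j$. Let $M$ be an upper bound for $f(x,y)-f(x,y^\circ)+\|y-y^\circ\|$ on $Z$. Put $R=2M/s+1$, and take $\epsilon\le\min\{1,s/2\}$.

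Apply Theorem 1 to $f(x,y)-\nu^\top\varphi(y)$, where the minimizing player chooses $x\in X$ and $\nu\ge0$ with $\|\nu\|_1\le R$. We obtain $\|(a,\theta)\|\le\epsilon$ and a regular point $(x,\nu,y)$ of
$$\mathcal L(x,\nu,y)=f^a(x,y)-\nu^\top(\varphi(y)-\theta).$$
By stationarity, $\nu$ minimizes the affine function $\mathcal L(x,\cdot,y)$, and $y$ maximizes $\mathcal L(x,\nu,\cdot)$. Hence
$$f^a(x,y)\ge\mathcal L(x,\nu,y)\ge\mathcal L(x,\nu,y^\circ)\ge f^a(x,y^\circ)+\tfrac s2\|\nu\|_1,$$
so $\|\nu\|_1<R$. It follows that $\varphi(y)\le\theta$ and $\nu^\top(\varphi(y)-\theta)=0$. Therefore $y$ maximizes $f^a(x,\cdot)$ under the perturbed constraints.

Fix $\delta>0$, and let $V(x',\nu')$ be the maximum of $\mathcal L(x',\nu',y')$ over $y'\in Y$ with $\|y'-y\|\le\delta$. The function $V$ is continuous, and convex in $\nu'$. By Proposition 1, $(x,\nu)$ is a strict local minimizer of $V$ on $X\times\mathbb R^k_+$, with value $f^a(x,y)$.

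Take a small sphere around $\nu$. By continuity, for $x'$ near $x$ we have $V(x',\nu')>V(x',\nu)$ at all $\nu'\ge0$ on this sphere. By convexity, $\min_{\nu'\ge0}V(x',\nu')$ is attained inside the sphere, so it is at least $f^a(x,y)$.

Points of the segment $(y,y^\circ]$ close to $y$ satisfy Slater's condition. By strong duality, this minimum equals
$$\max\{f^a(x',y'):y'\in Y,\ \varphi(y')\le\theta,\ \|y'-y\|\le\delta\}.$$
This verifies Definition 1. ∎

## Appendix F Proof of Theorem 2

A chain of $\eta^{-2}$ saddles, each of width about $\eta$, fits in a ball of constant radius and lowers the objective by $\mathcal O(\eta)$. We concatenate up to $\eta^{-1}$ such chains. A simplex variable selects one chain at a time, so the coordinates of finished chains need not stay large.

**Construction.** Fix $\eta\in(0,1]$ and an integer $1\le B\le1/\eta$. Let $k=\lfloor\eta^{-2}\rfloor$, and let $\ell_i=\max\{\eta,2^{i-k}\}$ for $1\le i\le k$. Then $\ell_k=1$, $1\le\ell_{i+1}/\ell_i\le2$ and $\sum_i\ell_i^2\le7/3$. Define
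$$\chi(s)=S(|s|-1),\qquad\Psi(s)=S\big(\tfrac{|s|-1}2\big),\qquad\Lambda(s)=s^2\big(1-S(|s|-2)\big),$$
$$\Gamma(\zeta)=\sum_{i=1}^k\ell_i^2\,\Psi(\zeta_{i-1}/\ell_{i-1})\,\Lambda(\zeta_i/\ell_i),$$
where the factor $\Psi$ is read as $1$ for $i=1$. Then $0\le\Gamma\le21$.

On $[-2,2]$ we have $\Lambda''=2$ and $\Psi''\ge0$. Outside $(-2,2)$ we have $\Psi\ge\frac12$. Since $\Lambda\ge0$, it follows that
$$\partial_i^2\Gamma(\zeta)\ge1\quad\text{if $i$ is the first index with }|\zeta_i|<2\ell_i.\tag{F.1}$$

Take orthonormal vectors $e_{b,i}\in\mathbb R^d$ for $1\le b\le B$ and $1\le i\le k$. For $v\in\mathbb R^d$, put $\zeta_{b,i}=e_{b,i}^\top v$ and
$$A_b(v)=\eta\,\chi(\zeta_{b-1,k})\,\big(22b+\Gamma(\zeta_{b,1},\dots,\zeta_{b,k})\big),$$
where the factor $\chi$ is read as $1$ for $b=1$. For $p$ in the probability simplex of $\mathbb R^B$, define
$$h(p,v)=W(v)-\omega(v)\sum_bp_bA_b(v)-\frac\eta8\|p\|^2,$$
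$$W(v)=\int_0^{\|v\|}S(s-11)\,ds,\qquad\omega(v)=1-S(\|v\|-12).$$

**Smoothness and sub-level sets.** The $i$-th term of $\Gamma$ involves two consecutive variables, and its partial derivatives of order $j$ are $\mathcal O(\ell_i^{2-j})$. Thus $\|\nabla\Gamma\|$ and $\|\nabla^2\Gamma\|$ are $\mathcal O(1)$, and $\|\nabla^3\Gamma\|=\mathcal O(1/\eta)$. Since $\eta b\le1$, each $\omega A_b$ has derivatives of orders $0$ to $3$ bounded by an absolute constant.

When $\|v\|\le13$, at most $169$ of the numbers $|\zeta_{b,k}|$ reach $1$. So near any $v$, at most $170$ of the functions $\omega A_b$ are nonzero. Hence $\|\nabla^2h\|,\|\nabla^3h\|\le C_0$ for an absolute constant $C_0$.

Start at $p=(1,0,\dots,0)$ and $v=0$, where $h$ equals $h_0=-22\eta-\eta/8$. Then
$$h-h_0\ge W(v)-22B\eta,\qquad W(v)\ge\max\{0,\|v\|-12\}.$$
Consequently, for any $\Delta'\in[22B\eta,22]$, item 3 of Assumption 1 holds with gap $\Delta'$ and radius $60$.

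**Lemma 3.** *Suppose $(p,v)$ locally minimizes $h$ plus a linear function of slope at most $\eta/20$. Then $\|v\|<12$ and $|\zeta_{B,k}|\ge2$.*

*Proof.* *Step 1: one block is selected.* The function is strictly concave in $p$, so $p$ is a vertex, say the $b$-th. Optimality along the edge to vertex $j$ gives
$$\omega(v)\big(A_j(v)-A_b(v)\big)\le\eta/4+\sqrt2\,\eta/20<\eta/2.\tag{F.2}$$
Optimality in $v$ gives $\|\nabla_vh\|\le\eta/20$ and $\nabla^2_{vv}h\succeq0$.

*Step 2: the radial term is small.* We have $\nabla_vh=\nu v-\omega\nabla A_b$. Here $\nu=0$ if $\|v\|\le11$, and in general
$$\nu\|v\|=S(\|v\|-11)+S'(\|v\|-12)A_b(v).$$
Let $\mathcal I$ consist of those $e_{b,i}$ with $|\zeta_{b,i}|<3\ell_i$, together with $e_{b-1,k}$ if $b>1$ and $|\zeta_{b-1,k}|<3$. Let $v^\perp$ be the component of $v$ orthogonal to $\mathcal I$. Then $\|v-v^\perp\|^2\le9(7/3+1)=30$.

The first two derivatives of $\chi,\Psi,\Lambda$ vanish for $|s|\ge3$. Therefore
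$$\nabla A_b(v)^\top v^\perp=0,\qquad\nabla^2A_b(v)\,v^\perp=0.\tag{F.3}$$
The first identity gives $\nu\|v^\perp\|\le\eta/20$. If $\|v\|>11$, then $\|v^\perp\|\ge\|v\|/2$. So $\nu\|v\|\le\eta/10$ in all cases. This implies that $\|v\|<12$, that $\omega=1$ near $v$, and that $\|\nabla A_b(v)\|\le3\eta/20$.

*Step 3: the factor $\chi$ in $A_b$ is at least $1/2$.* This is clear for $b=1$. Otherwise put $M=22b+\Gamma$. Since $A_1\ge22\eta$, (F.2) gives $\chi M\ge21$. The gradient bound from Step 2 gives $|\chi'|M\le3/20$. If $\chi<1/2$, then (A.1) would give $\chi M\le3/20$, a contradiction.

*Step 4: block $b$ is finished.* Suppose that $|\zeta_{b,i}|<2\ell_i$ for some $i$, and take the first such $i$. By (F.1) and Step 3, $e_{b,i}^\top\nabla^2A_b\,e_{b,i}\ge\eta/2$.

If $\|v\|\le11$, then $\nabla^2W(v)=0$, which contradicts $\nabla^2_{vv}h\succeq0$. Otherwise set $s=e_{b,i}-\zeta_{b,i}v^\perp/\|v^\perp\|^2$. Then $s\perp v$ and $\|s\|^2\le2$, so (F.3) gives
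$$s^\top\nabla^2_{vv}h\,s\le2\nu-\eta/2<0.$$
This is again a contradiction. Hence $|\zeta_{b,k}|\ge2$.

*Step 5: it is the last block.* If $b<B$, then Step 4 gives $A_{b+1}\ge22(b+1)\eta\ge A_b+\eta$. This contradicts (F.2). ∎

**Hiding the last coordinate.** Order the vectors lexicographically as $e_1,\dots,e_N$, where $N=Bk$. Draw them as a uniformly random orthonormal family, with $d\ge N+338N^2/\eta^2$. Let $h_t$ be obtained from $h$ by replacing $e_i^\top v$ with $0$ in all the $A_b$, for every $i>t$. Since $\chi$ and $\Psi$ vanish on $[-1,1]$, we have $h=h_t$ near $(p,v)$ whenever
$$\|v\|>13\qquad\text{or}\qquad|e_i^\top v|<\eta\ \text{ for all }i\ge t.\tag{F.4}$$

Fix the random seed of an algorithm that makes $N-1$ calls, and regard its output as query $N$. Consider the run in which query $t$ is answered using $h_t$. In this run, the $v$-component $v_t$ of query $t$ depends only on $e_1,\dots,e_{t-1}$.

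Given these vectors, each $e_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $d-N$. By Chebyshev's inequality,
$$\mathbb P\big(\|v_t\|\le13,\ |e_i^\top v_t|\ge\eta\big)\le\frac{169}{\eta^2(d-N)}.$$
By a union bound, with probability at least $1/2$ every $v_t$ satisfies (F.4). On that event the run coincides with the true run, and its output violates the conclusion of Lemma 3. Averaging over the seed gives a fixed family of vectors on which the algorithm fails with probability at least $1/2$.

**Scaling.** Put $\beta=D/60$ and $\alpha=L\beta^2/(60C_0)$, and let $f(x)=\alpha h(x/\beta)$ on the correspondingly scaled domain. Then $\max\{L_1,L_2D\}\le L$. Choose
$$\eta=\frac{20\epsilon\beta}\alpha=\frac{\epsilon D}{3\alpha},\qquad B=\Big\lfloor\frac{\Delta}{22\alpha\eta}\Big\rfloor=\Big\lfloor\frac{3\Delta}{22\epsilon D}\Big\rfloor\ge1.$$
For small $c$, the condition $\Delta\le cLD^2$ gives $\Delta':=\Delta/\alpha\le22$. Hence $B\eta\le1$, and Assumption 1 holds with parameters $L,\Delta,D$.

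An $\epsilon$-tilt of $f$ corresponds to an $(\eta/20)$-tilt of $h$. When $Y$ is a point, local minimax points are local minimizers. Finally,
$$N=Bk=\Omega\Big(\frac{\Delta}{\epsilon D}\cdot\frac{L^2D^2}{\epsilon^2}\Big)=\Omega(\Delta L^2D\epsilon^{-3}).\qquad∎$$

## Appendix G Proof of Theorem 3

On a pyramid with apex at the origin, we make $\Phi$ homogeneous of degree two and positive outside a hidden cone. An exact penalty then removes the constraint on $x$.

**Construction.** Let $C=[-k^{-1/2},k^{-1/2}]^k$, and let $v$ be a uniformly random vertex of $C$. Put $\beta(s)=S(4s-1)$ and $\gamma=\min\{1/8,1/\|\beta''\|_\infty\}$. For $x=(t,u)\in\mathbb R\times\mathbb R^k$ and $y\in C$, define
$$g(x,y)=\big(1-S(\|x\|-2)\big)\Big[\gamma t^2\big(1-2\beta(v^\top y)\big)-\|ty-u\|^2\Big].$$
The Hessian of the bracket in $y$ is $-2t^2(I+\gamma\beta''vv^\top)\preceq0$. The derivatives of $g$ up to order three are bounded by an absolute constant $C_1$.

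Consider the pyramid $K=\{t(1,w):0\le t\le1,\ w\in C\}$. It is defined by $2k+1$ inequalities $\alpha_j^\top x\le b_j$ with $\|\alpha_j\|=1$. Let $Y=C\times\{\nu\in\mathbb R_+^{2k+1}:\|\nu\|_1\le1\}$ and
$$f(x,y,\nu)=g(x,y)+8\sqrt k\,(C_1+1)\sum_j\nu_j(\alpha_j^\top x-b_j).$$
Then
$$\Phi(x)=\max_{y\in C}g(x,y)+8\sqrt k\,(C_1+1)\pi(x),\qquad\pi(x):=\max_j(\alpha_j^\top x-b_j)_+.$$

**Outside the pyramid.** Let $x^\circ$ be the projection of $x$ onto $K$, and let $d=\|x-x^\circ\|$. Write $x-x^\circ=\sum_j\theta_j\alpha_j$, with $\theta\ge0$ supported on the constraints active at $x^\circ$. Then $d^2\le\pi(x)\|\theta\|_1$.

The point $\bar x=(1/2,0)$ has slack at least $1/(4\sqrt k)$ in every constraint. Therefore
$$\frac{\|\theta\|_1}{4\sqrt k}\le(x-x^\circ)^\top(x^\circ-\bar x)\le2d.$$
Together these bounds give $\pi(x)\ge d/(8\sqrt k)$. The function $\pi$ is convex and vanishes at $x^\circ$, and $\max_yg(\cdot,y)$ is $C_1$-Lipschitz. So moving a distance $s\le d$ from $x$ toward $x^\circ$ lowers $\Phi$ by at least $s$.

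**Inside the pyramid.** We have $\Phi(t(1,w))=t^2\phi(w)$, where
$$\phi(w)=\max_{y\in C}\big\{\gamma(1-2\beta(v^\top y))-\|y-w\|^2\big\}\in[-\gamma,\gamma].$$
If $v^\top w\le1/4$, then $\phi(w)=\gamma$. Also $\phi(v)=-\gamma$, because every $y$ has $\beta(v^\top y)=1$ or $\|y-v\|^2\ge1/4\ge2\gamma$.

In particular, $\Phi(0)=0$ and $\Phi(x)\ge d-\gamma$ for every $x$. So Assumption 1 holds with $z_0=0$, $\Delta=1$, $D=4$, $L_2=\mathcal O(1)$ and $L_1=\mathcal O(k)$.

**Descent at every radius.** Write $x^\circ=t(1,w)$, taking $w=0$ if $t=0$. Suppose that $v^\top w\le1/4$, and let $\varrho\in(0,1]$.

If $d\ge\varrho/2$, moving toward $x^\circ$ lowers $\Phi$ by at least $\varrho/2$. Otherwise move to $x^\circ$, which does not increase $\Phi$, and put $s=\varrho/8$. Then move on to $(t-s)(1,w)$ if $t\ge s$, and to $s(1,v)$ if $t<s$. The second move has length at most $2\sqrt2\,s\le\varrho/2$ and lowers $\Phi$ by at least $\gamma s^2$. So the conclusion of the theorem holds at $x$, with $c=\gamma/64$.

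**Hiding $v$.** Fix the seed and run the algorithm on the function with $\beta$ replaced by $0$. The $y$-components of its queries, and the vector $w$ of its output, form at most $e^{k/32}/2$ points of $C$. These points do not depend on $v$.

By Hoeffding's inequality [12], each of them has inner product at least $1/4$ with $v$ with probability at most $e^{-k/32}$. So with probability at least $1/2$ none of them does. In that case the run coincides with the true run, and its output has $v^\top w<1/4$. Averaging over the seed gives a fixed $v$ with the stated property. ∎
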